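# Classification of Bayes Rules with a Sparse Orthogonal Expansion: Minimax Rates and the Computational Price of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification when the Bayes rule lies within squared $L^2$ distance $\varepsilon$ of a combination of $m$ functions from a bounded orthonormal system. Under the strong margin assumption, about $m$ observations give an excess risk of order $\varepsilon$, whereas regression and the Haar system require $m/\varepsilon$. We then ask what can be done in polynomial time. About $m$ observations suffice without noise, $m/\varepsilon$ when labels are flipped at a constant rate, and $m^2$ when the rate may vary. The last bound is attained by a sequence of linear programs on products of pairs of basis functions. For the Walsh system, we prove that the last two bounds are optimal among statistical query algorithms, up to a factor $m^{o(1)}$. Thus three noise models with the same minimax behaviour have three different computational costs.

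## 1 Introduction

Let $(X,Y)$ be a random pair in $[0,1]^d\times\{-1,1\}$ with law $\pi$, and put $\eta(x)=\mathbb P(Y=1\mid X=x)$. A *prediction rule* is a measurable map $f:[0,1]^d\to\{-1,1\}$. Its risk $R(f)=\mathbb P(f(X)\ne Y)$ is smallest for the *Bayes rule* $f^*=\operatorname{sign}(2\eta-1)$. A *classifier* $\hat f$ is a rule computed from $n$ independent copies of $(X,Y)$. Its *excess risk* is
$$\mathcal E_\pi(\hat f)=\mathbb E R(\hat f)-R(f^*).$$

Lecué (2006) proposed to expand $f^*$ itself, to assume that the expansion is sparse, and to require no smoothness of $\eta$. He carried this out for indicators of dyadic cubes, under two assumptions that we keep. Here $\lambda$ is Lebesgue measure.

**(A1)** $X$ has a density $\rho$ with $0<a\le\rho\le A<\infty$.

**(SMA)** $|2\eta-1|\ge h>0$ almost everywhere (Massart and Nédélec, 2006).

Put $\omega=|2\eta-1|\rho$ and $\Delta(f,g)=\lambda(f\ne g)$. Then $ah\le\omega\le A$, and
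$$\mathbb E[Yu(X)]=\int\omega f^*u\,d\lambda,\qquad ah\,\Delta(f,f^*)\le R(f)-R(f^*)\le A\,\Delta(f,f^*).\tag{1}$$

In his Remark 4, Lecué turns to orthonormal bases and leaves two problems open. The first is to understand the prediction rules with sparse coefficients, and whether the Haar basis is the right one for them. The second is to find estimators. Identity (1) shows the difficulty: the data give the coefficients of $\omega f^*$, and this product need not be sparse at all.

We treat both problems through the number of observations required. Suppose that $m$ terms of a bounded orthonormal system approximate $f^*$ with squared error $\varepsilon\ge1/m$. Up to logarithmic factors, the following sample sizes give excess risk $O(\varepsilon)$.

| Noise | Unrestricted classifier | Polynomial time |
|---|---|---|
| none | $m$ | $m$ |
| constant rate | $m$ | $m/\varepsilon$ |
| any noise satisfying (SMA) | $m$ | $m^2$ |

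For the Walsh system, no entry can be lowered by a power of $m$. For the entries $m/\varepsilon$ and $m^2$ this is proved in the statistical query model. The cost $m^2$ appears even when the marginal is uniform and the noise rate varies in an arbitrarily short fixed interval.

The closest work on the first column is by Haviv and Regev (2016). They count exactly Walsh-sparse Boolean functions in a Hamming ball, and deduce a noiseless sample bound. Our Theorems 1 and 2 extend their argument to approximate sparsity, bounded systems and noisy labels. The first two upper bounds in the second column are of the kind familiar from compressed sensing and thresholding (Rudelson and Vershynin, 2008; Donoho and Johnstone, 1994).

Our main contributions are the $m^2$ algorithm and the two query lower bounds. Earlier convex methods for general noise use the hinge loss or $L^1$ regression (Tarigan and van de Geer, 2006; Kalai et al., 2008). Their guarantees involve the $L^1$ approximation error, which our assumption bounds only by $\sqrt\varepsilon$. Query lower bounds are known for halfspaces, under constant noise (Diakonikolas et al., 2023) and under (SMA) with an arbitrary marginal (Chen et al., 2020; Nasser and Tiegel, 2022). A quadratic cost in the sparsity also occurs in robust estimation of a sparse Gaussian mean (Balakrishnan et al., 2017; Diakonikolas, Kane and Stewart, 2017).

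Section 2 defines the models. Section 3 states the approximation, estimation and optimality results, and applies them to $\ell^p$-balls. Section 4 discusses them, and Section 5 contains the proofs.

## 2 Classes of Bayes Rules with a Sparse Orthogonal Expansion

Write $\|\cdot\|$ for the norm of $L^2(\lambda)$. Let $\phi_1,\dots,\phi_M$ be real and orthonormal, with $\|\phi_j\|_\infty\le\kappa$. Let $\sigma_m(f)$ be the distance from $f$ to the set of combinations of at most $m$ of these functions. We assume $2\le m\le M$ and $1/m\le\varepsilon\le1/2$. Unless stated otherwise, $C$ depends only on $a,A,h$.

**Definition 1.** The class $\mathcal F(m,\varepsilon)$ consists of the prediction rules with $\sigma_m(f)^2\le\varepsilon$. The model $\mathcal P(m,\varepsilon)$ consists of the laws satisfying (A1), (SMA) and $f^*\in\mathcal F(m,\varepsilon)$. The *homogeneous* model $\mathcal P^{\rm hom}(m,\varepsilon)$ is the part where $|2\eta-1|\equiv h$. The case $h=1$ is noiseless.

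Our main example is the **Walsh system**. Interleave the binary digits of the $d$ coordinates, and regard the first $D$ digits as a vector $x\in\mathbb F_2^D$. The first $M=2^D$ Walsh functions are the characters $\chi_\xi(x)=(-1)^{\xi\cdot x}$, so $\kappa=1$. For $D=dJ$ they span the step functions on dyadic cubes of side $2^{-J}$.

**Proposition 1.** *Let $f$ be a prediction rule within squared distance $\varepsilon$ of a combination of $m$ Haar functions. If $m'=2^{dJ}\ge m/\varepsilon$, then $f$ is within squared distance $2\varepsilon$ of the span of the first $m'$ Walsh functions.*

For computational lower bounds we use the model of Kearns (1998), in a form that keeps track of the sample size.

**Definition 2.** A *query algorithm of precision $n$* adaptively submits functions $q\in L^2(\pi)$. For each one it receives a number $\hat q$ with
$$|\hat q-\mathbb E_\pi q|\le\sqrt{\operatorname{Var}_\pi(q)/n}.$$
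It then outputs a prediction rule. It may be randomized, and its excess risk is computed for the worst admissible answers.

**Remark 1.** These answers have the accuracy of an average of $n$ observations. They are at least as accurate as those of the oracle VSTAT$(n)$ of Feldman et al. (2017), so our lower bounds also hold for that oracle.

## 3 Rates of Convergence over $\mathcal F(m,\varepsilon)$ under (SMA)

### 3.1 Approximation Result

To recover a sign, an error smaller than one is enough. This allows a correction with far fewer than $m$ terms.

**Theorem 1.** *Let $f\in\mathcal F(m,\varepsilon)$, let $\delta\ge\varepsilon$, and let $f_0$ be a prediction rule with $\Delta(f,f_0)\le\delta$. Let $g_0$ be a best $m$-term approximation of $f_0$, and put*
$$B=6\sqrt{2m\delta},\qquad N=\lceil8\kappa^2B^2\log(2/\varepsilon)\rceil.$$
*There are indices $j_1,\dots,j_N$ and coefficients $a_i\in\{-1,0,1\}$ such that*
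$$\Delta\Big(f,\ \operatorname{sign}\Big(g_0+\frac BN\sum_{i=1}^Na_i\phi_{j_i}\Big)\Big)\le5\varepsilon.$$

### 3.2 Estimation Results

**Theorem 2.** *If $n\ge C\kappa^2m\log M\log(1/\varepsilon)$, some classifier has excess risk at most $C\varepsilon$ throughout $\mathcal P(m,\varepsilon)$. If $n\ge C\kappa^2m\log M\log m$, some classifier satisfies*
$$\mathcal E_\pi(\hat f)\le C\big(\sigma_m(f^*)^2+1/m\big)\tag{2}$$
*for every $\pi$ satisfying (A1) and (SMA).*

**Remark 2.** The usual variance term $m/n$ is absent from (2). One may take $m$ almost as large as $n$, although the labels are noisy.

These classifiers use an exhaustive search. The next theorem avoids it.

**Theorem 3.** *There are query algorithms with excess risk at most $C\varepsilon$:*

1. *on $\mathcal P^{\rm hom}(m,\varepsilon)$, with precision $n_0=Cm\big(\kappa^2+(1-h^2)/\varepsilon\big)$;*
2. *on $\mathcal P(m,\varepsilon)$, with precision $n_0=C\kappa^2m^2$.*

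*Each uses at most $C\log(1/\varepsilon)$ rounds of at most $2M^2$ queries. Each gives a classifier with excess risk at most $C\varepsilon$ from $Cn_0\log M\log(1/\varepsilon)$ observations. If the $\phi_j$ are constant on the cells of a regular grid with $M'$ cells, these classifiers run in time polynomial in $M$ and $M'$.*

**Remark 3.** For the Walsh system $M'=M$. The trigonometric system is also covered. Sampled on a grid of polynomial size, it remains orthonormal, and $\sigma_m$ changes by at most $1/m$ on prediction rules.

### 3.3 Optimality

**Theorem 4.** *Take the Walsh system and the uniform marginal. Fix $0<h<h_1<1$, $K\ge1$ and $0<\gamma<1$. There is $c>0$ such that, whenever*
$$m\ge1/c,\qquad1/m\le\varepsilon\le c,\qquad M\ge m^5,$$
*none of the following has excess risk at most $K\varepsilon$ throughout the stated model:*

1. *a classifier using $n\le m/4$ observations, on $\mathcal P^{\rm hom}(m,\varepsilon)$ or on its noiseless version;*
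2. *an algorithm making at most $M^{c\log m}$ queries of precision $n\le m^{1-\gamma}/\varepsilon$, on $\mathcal P^{\rm hom}(m,\varepsilon)$;*
3. *an algorithm making at most $M^{c\log m}$ queries of precision $n\le m^{2-\gamma}$, on the part of $\mathcal P(m,\varepsilon)$ where $h\le|2\eta-1|\le h_1$.*

**Remark 4.** Let $\varepsilon$ be a sufficiently small constant. With polynomially many queries, precision $O(m)$ suffices when every label is flipped with probability $0.10$. Precision $m^{2-\gamma}$ does not suffice when this probability may depend on $x$ and lies between $0.10$ and $0.11$.

### 3.4 Rates of Convergence for $\ell^p$-Balls of Prediction Rules

Let $(\phi_j)_{j\ge1}$ now be a complete orthonormal system. Fix $1\le p<2$, $L\ge1$ and $0<s\le1$. Let $\mathcal F_p$ be the set of prediction rules whose coefficients satisfy
$$\sum_j|c_j|^p\le L^p,\qquad\sum_{j>M}c_j^2\le L^2M^{-s}\quad\text{for all }M\ge1.$$
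The second condition only provides compactness, and $s$ may be very small. Put $\beta=2/p-1$. In this subsection, constants may also depend on $p,L,s,\kappa,d$.

**Theorem 5.** *Assume (A1), (SMA) and $f^*\in\mathcal F_p$. For the lower bounds, let $h<1$, let $L$ be large enough and let $s$ be small enough.*

1. *For every uniformly bounded system, the minimax excess risk is at most $C(\log^2n/n)^\beta$. The classifiers of Theorem 3 attain $C(\log^2n/n)^\nu$, where $\nu=\beta$ without noise, $\nu=1-p/2$ under homogeneous noise, and $\nu=\beta/2$ in general.*
2. *For the Walsh system, the minimax excess risk is at least $cn^{-\beta}$. For $p=1$ it is at least $c\log^2n/n$.*
3. *For the Walsh system and homogeneous noise, algorithms making polynomially many queries of precision $n$ cannot attain $O(n^{-\nu})$ with $\nu>1-p/2$. If $p>1$, the same holds under (SMA) with $1-p/2$ replaced by some $\nu_p<1-p/2$.*
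4. *For the Haar system, the minimax excess risk lies between $cn^{-(1-p/2)}$ and $C(\log^2n/n)^{1-p/2}$.*

Consider the $\ell^1$-balls about which Lecué asked. The minimax rate is $n^{-1/2}$ up to logarithms for the Haar basis, and exactly of order $\log^2n/n$ for the Walsh basis. With noisy labels and polynomially many queries, the best exponent for the Walsh basis falls back to $1/2$.

## 4 Discussion

**Which basis?** Statistically, the Haar basis has no advantage over the Walsh basis. By Proposition 1 and Theorem 2, the Walsh classifier handles rules with $m$ Haar terms from about $m/\varepsilon$ observations. This is what such rules require: $m$ Haar functions describe all labellings of order $m$ small cubes with total volume of order $\varepsilon$, and Lemma 1 below applies. The converse comparison fails. A dyadic chessboard is a single Walsh function, while the number of its Haar terms is proportional to the number of squares.

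**Why $m^2$?** The unknown weight $\omega$ can align with an approximation error that is small but spread over the cube. A linear statistic is then biased by the $L^1$ norm of that error, which may be of order $\sqrt\varepsilon$. Our algorithm uses the identity $\mathbf 1_{\{f_0\ne f^*\}}=(f_0-f^*)^2/4$. Squaring turns a good $L^2$ approximation into a good $L^1$ approximation, at the price of squaring the $\ell^1$ norm of the coefficients.

The lower bound shows that this price is necessary. A conjunction of $k$ signs has most of its energy near degree $k/2$. Yet it is uniformly close to a function whose terms all have degree close to $k$. The noise can replace the first function by the second.

**What remains open.** The computational lower bounds concern query algorithms, rather than all polynomial-time algorithms, and they are proved for the Walsh system only. They match the upper bounds on the classes $\mathcal F(m,\varepsilon)$. On $\mathcal F_p$ with $1<p<2$, where all scales are constrained together, we only locate the best query exponent under (SMA) in the interval $[\beta/2,\,1-p/2)$.

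## 5 Proofs

**Proof of Proposition 1.** A Haar function of level $j$ is supported on a cube of volume $2^{-dj}$. Its inner product with a prediction rule therefore has modulus at most $2^{-dj/2}$. The squared distance in question is the sum of the squared Haar coefficients of level at least $J$. The $m$ selected functions contribute at most $m2^{-dJ}\le\varepsilon$, and the others at most $\varepsilon$. ∎

**Proof of Theorem 1.** Let $g$ be a best $m$-term approximation of $f$. Then
$$\|f_0-g_0\|\le\|f_0-g\|\le2\sqrt\delta+\sqrt\varepsilon\le3\sqrt\delta.\tag{3}$$
The difference $g-g_0$ has at most $2m$ terms and norm at most $6\sqrt\delta$. Hence
$$g-g_0=\sum_jc_j\phi_j,\qquad\sum_j|c_j|\le B.\tag{4}$$

We use Maurey's sampling argument, as Bruck and Smolensky (1992) and Haviv and Regev (2016) do. Let $\psi_1,\dots,\psi_N$ be independent random functions. Each equals $\operatorname{sign}(c_j)\phi_j$ with probability $|c_j|/B$, and $0$ with the remaining probability. For every $x$, Hoeffding's inequality gives
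$$\mathbb P\Big(\Big|g_0(x)+\frac BN\sum_i\psi_i(x)-g(x)\Big|\ge\frac12\Big)\le2e^{-N/(8\kappa^2B^2)}\le\varepsilon.$$
For some realization, the set of such $x$ has measure at most $\varepsilon$. Also $\lambda(|f-g|\ge1/2)\le4\varepsilon$. Outside these two sets the sign is correct. ∎

**Proof of Theorem 2.** Write $R_n$ for the empirical risk. Let $f,\bar f$ be two rules with
$$t:=\Delta(f,f^*)\ge\frac{2A}{ah}\,\Delta(\bar f,f^*).$$
By (1), the variable $U=\mathbf 1_{f(X)\ne Y}-\mathbf 1_{\bar f(X)\ne Y}$ satisfies $\mathbb EU\ge aht/2$. Also $\mathbb EU^2\le2At$. Use $e^{-uU}\le1-uU+u^2U^2$ with $u=ah/(8A)$, and Markov's inequality. This gives
$$\mathbb P\big(R_n(f)\le R_n(\bar f)\big)\le e^{-c_1nt},\qquad c_1=\frac{a^2h^2}{32A}.\tag{5}$$

Let $\mathcal N$ be a maximal subset of $\mathcal F(m,\varepsilon)$ with pairwise distances greater than $10\varepsilon$. Apply Theorem 1 with $f_0=f^*$. There are at most $(2M+1)^N$ approximating rules, and none is within $5\varepsilon$ of two points of $\mathcal N$. So for $\delta\ge\varepsilon$,
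$$\#\{f\in\mathcal N:\Delta(f,f^*)\le\delta\}\le e^{\Gamma\delta},\qquad\Gamma=577\kappa^2m\log(2/\varepsilon)\log(2M+1).$$
In particular $\mathcal N$ is finite. Let $\hat f$ minimize $R_n$ on $\mathcal N$. By maximality, some $\bar f\in\mathcal N$ is within $10\varepsilon$ of $f^*$.

Assume $c_1n\ge4\Gamma$. For $t\ge20A\varepsilon/(ah)$, summing (5) over dyadic shells gives
$$\mathbb P\big(\Delta(\hat f,f^*)\ge t\big)\le\sum_{i\ge0}\exp\big(2^{i+1}\Gamma t-2^ic_1nt\big)\le2e^{-c_1nt/2}.$$
The last step uses $c_1nt/2\ge2\Gamma\varepsilon\ge1$. Integrating in $t$, and using $4/(c_1n)\le1/m\le\varepsilon$, proves the first assertion.

For (2), compute this classifier on half of the data for each dyadic $\varepsilon\in[1/m,1/2]$ whose class is nonempty. Add a constant rule to the list. Select among these $I\le1+\log_2m$ candidates by empirical risk on the other half. By (5) and a union bound, the expected distance to $f^*$ is at most $C$ times that of the best candidate, plus $C\log(2I)/n\le C/m$. If $\sigma_m(f^*)^2\le1/2$, compare with the least dyadic $\varepsilon\ge\max(\sigma_m(f^*)^2,1/m)$. Otherwise (2) is trivial. ∎

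**Proof of Theorem 3.** Let $g$ be a best $m$-term approximation of $f^*$.

*Part 1.* Write $g=\sum_jc_j\phi_j$. Suppose that we hold $g'=\sum_jc'_j\phi_j$ with $\|c'-c\|_2\le r$, where $r\ge(4A/a)\sqrt\varepsilon$. Initially $c'=0$ and $r=1$. Query
$$q_j=(Y/h-g'(X))\phi_j(X),\qquad1\le j\le M.$$
Since $\mathbb E[Y/h\mid X]=f^*(X)$ and $\|f^*-g'\|\le2r$,
$$\mathbb Eq_j=\langle\rho(f^*-g'),\phi_j\rangle,\qquad\mathbb Eq_j^2\le A(4\kappa^2r^2+h^{-2}-1)=:V.$$
Put $\tau=A^{-1}\sqrt{V/n_0}$. The Gram matrix $\Sigma$ of the $\phi_j$ under the density $\rho$ has its spectrum in $[a,A]$. We have $c'+\hat q/A=c+u+e$, where $\|e\|_\infty\le\tau$ and
$$u=(I-\Sigma/A)(c'-c)+A^{-1}\big(\langle\rho(f^*-g),\phi_j\rangle\big)_j.$$
By Bessel's inequality, $\|u\|_2\le(1-a/A)r+\sqrt\varepsilon$.

Replace $c'$ by $S_\tau(c'+\hat q/A)$, where $S_\tau$ is soft thresholding. This map is 1-Lipschitz. The vector $S_\tau(c+e)-c$ vanishes off the support of $c$, and its entries are bounded by $2\tau$. The new error is therefore at most
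$$(1-a/A)r+\sqrt\varepsilon+2\tau\sqrt m\le\big(1-a/(2A)\big)r$$
for the stated precision. After $C\log(1/\varepsilon)$ rounds we have $r<(4A/a)\sqrt\varepsilon$. Then $\Delta(\operatorname{sign}g',f^*)\le\|g'-f^*\|^2\le C\varepsilon$.

*Part 2.* Suppose that we hold a rule $f_0$ with $\Delta(f_0,f^*)\le\delta$, where $\delta\ge K_0\varepsilon$ and $K_0$ is a large constant. Initially $f_0\equiv1$ and $\delta=1$. We show that one round halves $\delta$.

Let $E=\{f_0\ne f^*\}$. Compute a best $m$-term approximation $g_0$ of $f_0$, and put $z=f_0-g_0$. With $B=6\sqrt{2m\delta}$, let $\mathcal V$ be the convex set of functions
$$v=\frac14\Big(z^2-2z\sum_j\alpha_j\phi_j+\sum_{j,k}\alpha_{jk}\phi_j\phi_k\Big),\qquad\sum_j|\alpha_j|\le B,\quad\sum_{j,k}|\alpha_{jk}|\le B^2.$$
By (4), $\mathcal V$ contains $v^*=(f_0-g)^2/4$. Since $\mathbf 1_E=(f_0-f^*)^2/4$, the Cauchy–Schwarz inequality and (3) give
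$$\|v^*-\mathbf 1_E\|_1\le\tfrac14\|f^*-g\|\,\|2f_0-f^*-g\|\le\tfrac54\sqrt{\varepsilon\delta}.\tag{6}$$

Consider the convex functional
$$\Psi(v)=\mathbb E[Yf_0(X)v(X)]+2A\int\operatorname{dist}(v,[0,1])\,d\lambda.$$
By (1), its first term equals $\int\omega(1-2\,\mathbf 1_E)v\,d\lambda$. So the integrand of $\Psi(v)-\Psi(\mathbf 1_E)$ is $\omega v+2A\operatorname{dist}(v,[0,1])$ outside $E$. On $E$ it is the same expression with $1-v$ in place of $v$. Since $ah\le\omega\le A$,
$$ah\,\|v-\mathbf 1_E\|_1\le\Psi(v)-\Psi(\mathbf 1_E)\le3A\,\|v-\mathbf 1_E\|_1.\tag{7}$$

The second term of $\Psi$ is known. For the first, query $Yf_0z\phi_j$ and $Yf_0\phi_j\phi_k$ for all $j,k$. Their second moments are at most $9A\kappa^2\delta$ and $A\kappa^2$ respectively. The contribution of $z^2$ is the same for all $v\in\mathcal V$ and can be ignored. Apart from this constant, the answers determine $\Psi$ uniformly on $\mathcal V$ with error at most
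$$\tfrac14\kappa\sqrt{A/n_0}\,\big(6B\sqrt\delta+B^2\big)\le36\kappa m\delta\sqrt{A/n_0}.$$

Let $\hat v$ minimize the estimated functional on $\mathcal V$. By (6) and (7),
$$ah\,\|\hat v-\mathbf 1_E\|_1\le\tfrac{15}4A\sqrt{\varepsilon\delta}+72\kappa m\delta\sqrt{A/n_0}\le ah\,\delta/4,$$
provided $K_0$ and $n_0/(\kappa^2m^2)$ are large enough. Reverse the sign of $f_0$ on $\{\hat v>1/2\}$. The new rule differs from $f^*$ only where $|\hat v-\mathbf 1_E|\ge1/2$, a set of measure at most $\delta/2$. We stop when $\delta<K_0\varepsilon$.

*From queries to observations.* In each round, take $C\log M$ fresh blocks of $\lceil4n_0\rceil$ observations. Answer each query by the median of its block averages. By Chebyshev's inequality, a block average is admissible with probability at least $3/4$. Since $1/\varepsilon\le M$, Hoeffding's inequality and a union bound show that all answers are admissible with probability at least $1-\varepsilon$.

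For step functions, every Lebesgue integral that the algorithms compute is a sum over the grid. The minimization in part 2 is then a linear program of polynomial size. ∎

The lower bounds rest on four lemmas. The marginal is uniform in all of them.

**Lemma 1.** *Suppose that a homogeneous model contains all sign patterns on $k$ disjoint cells of measure $1/m$, the rule being fixed elsewhere. For $n\le m/2$, its minimax excess risk is at least $hk/(4m)$.*

*Proof.* Choose the signs independently and uniformly. Each cell contains no observation with probability at least $1/2$. On that event, the prediction at any of its points is wrong with probability $1/2$. ∎

The next lemma hides a function with small Fourier coefficients behind a random linear map. It follows the correlation method of Feldman et al. (2017). Fourier coefficients on $G=\mathbb F_2^{D_0}$ are taken with respect to the uniform probability.

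**Lemma 2.** *Let $\theta:G\to\mathbb R$ satisfy $h\le|\theta|\le h_1<1$ and $|\hat\theta(\xi)|\le\tau$ for all $\xi\ne0$. Suppose that $E=\{\theta>0\}$ has density $\delta\in(0,1/20]$. Let $r=D-2D_0-1\ge1$. For a linear surjection $T:\mathbb F_2^D\to G$, define $\pi_T$ by $2\eta-1=\theta\circ T$. Any algorithm of precision $n$ making at most*
$$\frac14\Big(\frac{1-h_1^2}{n\tau^2}\Big)^{r/2}$$
*queries has excess risk at least $h\delta/2$ for some $\pi_T$.*

*Proof.* Let $T,T'$ be independent uniform surjections, with row spaces $V,V'$. Put $\bar\theta=\hat\theta(0)$ and $w_T=\theta\circ T-\bar\theta$. The spectrum of $w_T$ lies in $V\setminus\{0\}$. Hence
$$|\langle w_T,w_{T'}\rangle|\le\tau^2(2^J-1),\qquad J=\dim(V\cap V').$$
The space $V$ contains at most $2^{jD_0}$ independent $j$-tuples. Each lies in $V'$ with probability at most $2^{-j(D-D_0)}$. Thus $\mathbb P(J\ge j)\le2^{-j(r+1)}$, and
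$$\mathbb E|\langle w_T,w_{T'}\rangle|^r\le\tau^{2r}\sum_{j\ge1}2^{-j}=\tau^{2r}.\tag{8}$$

Write a query as $q(x,y)=q_0(x)+yq_1(x)$. Its *default answer* is $\int(q_0+\bar\theta q_1)\,d\lambda$, which does not depend on $T$. Under $\pi_T$, the error of this answer has modulus $|\langle w_T,q_1\rangle|$. Conditioning on $X$ shows that $\operatorname{Var}(q)\ge(1-h_1^2)\|q_1\|^2$. So the default answer is admissible unless $T$ belongs to
$$\mathcal B=\Big\{T:|\langle w_T,q_1\rangle|>\|q_1\|\sqrt{(1-h_1^2)/n}\Big\}.$$
Suppose that $\mathcal B$ is nonempty, and let $s_T$ be the sign of $\langle w_T,q_1\rangle$. The Cauchy–Schwarz inequality, Jensen's inequality and (8) give
$$\frac{1-h_1^2}n\le\big\|\mathbb E[s_Tw_T\mid T\in\mathcal B]\big\|^2\le\mathbb E\big[|\langle w_T,w_{T'}\rangle|\ \big|\ T,T'\in\mathcal B\big]\le\mathbb P(\mathcal B)^{-2/r}\tau^2.$$
Therefore $\mathbb P(\mathcal B)\le\big(n\tau^2/(1-h_1^2)\big)^{r/2}$.

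Give the default answer whenever it is admissible, and the exact mean otherwise. Fix the algorithm's random choices. Let $f$ be its output when all answers are default answers. By a union bound, the actual output is $f$ with probability at least $3/4$ over $T$.

Let $H=\{f=1\}$, let $f_T$ be the Bayes rule of $\pi_T$, and let $E_T=\{f_T=1\}$. If $\lambda(H)\ge2\delta$, then $\Delta(f,f_T)\ge\delta$ for every $T$. Suppose instead that $\lambda(H)<2\delta$. For $x\ne0$, the vector $Tx$ is distributed as the image of a uniform nonzero vector under a fixed surjection. So $\mathbb P(Tx\in E)\le2\delta$. Since $2^{-D}\le2^{-2D_0}\le\delta^2$,
$$\mathbb E\lambda(H\cap E_T)\le2^{-D}+4\delta^2\le\delta/4.$$
In both cases $\mathbb E\min(\Delta(f,f_T),\delta)\ge3\delta/4$. Discarding an event of probability at most $1/4$ leaves at least $\delta/2$. We conclude by (1). ∎

Composition with a surjection only relabels Fourier coefficients. Each $f_T$ thus has the same sparsity properties as $\operatorname{sign}\theta$.

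**Lemma 3.** *For every $\delta\in(0,1]$ with $\delta|G|$ an integer, there is $E\subset G$ of density $\delta$ such that $\theta=h(2\,\mathbf 1_E-1)$ satisfies*
$$|\hat\theta(\xi)|^2\le8\delta\log(4|G|)/|G|\qquad\text{for all }\xi\ne0.$$

*Proof.* Choose $E$ uniformly among the sets of size $k=\delta|G|$. Apply Hoeffding's inequality for sampling without replacement, and a union bound. With probability at least $1/2$, we have $|\sum_{x\in E}\chi_\xi(x)|\le\sqrt{2k\log(4|G|)}$ for all $\xi\ne0$. ∎

The construction for varying noise uses two classical tools. One is the Chebyshev approximation of a conjunction (Linial and Nisan, 1990; Nisan and Szegedy, 1994). The other is block composition, which turns high degree into small coefficients (Shi and Zhu, 2009; Sherstov, 2011).

**Lemma 4.** *Let $0<h<h_1<1$ and $\zeta=(h_1-h)/4$. Let $\ell,b\ge0$ and $k\ge2$ be integers, with $t:=\lceil\sqrt{k/\zeta}\rceil\le k$. On $G=\mathbb F_2^{\ell+k(2b+1)}$ there is a function $\theta$ with $h\le|\theta|\le h_1$ such that $E=\{\theta>0\}$ has density $\delta=2^{-\ell-k}$ and:*

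(a) *$|\hat\theta(\xi)|\le2^{1-\ell-b(k-t)}$ for all $\xi\ne0$;*

(b) *for every $u\ge0$, $\operatorname{sign}\theta$ is within squared distance $4\delta e^{-2u^2/k}$ of a combination of at most $\delta^{-1}2^{b(k+2u)}$ characters;*

(c) *$\sum_\xi|\widehat{\mathbf 1_E}(\xi)|^p=2^{-\ell(p-1)}\big(2^{-p}(1+2^{b(2-p)})\big)^k$.*

*Proof.* Write a point of $G$ as $x_0\in\mathbb F_2^\ell$, followed by $k$ blocks $(x_i,x_i',e_i)\in\mathbb F_2^b\times\mathbb F_2^b\times\mathbb F_2$. For $S\subset\{1,\dots,k\}$ put
$$Z_i=(-1)^{x_i\cdot x_i'+e_i},\qquad U_S=\mathbf 1_{\{x_0=0\}}\prod_{i\in S}Z_i.$$
The $Z_i$ are independent uniform signs. Each has $4^b$ nonzero Fourier coefficients, all of modulus $2^{-b}$. Hence $U_S$ has $2^{\ell+2b|S|}$ nonzero coefficients, all of modulus $2^{-\ell-b|S|}$. Different sets $S$ give disjoint spectra, because the frequencies in the coordinates $e_i$ identify $S$.

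Let $E=\{x_0=0,\ Z_1=\dots=Z_k=1\}$. Then
$$\mathbf 1_E=2^{-k}\sum_SU_S,$$
which gives (c). For (b), keep the sets with $|S|\le k/2+u$ in the expansion of $2\,\mathbf 1_E-1$. They involve at most $2^{k+\ell+b(k+2u)}$ characters, including the constant one. By Hoeffding's inequality, the omitted part has squared norm
$$4\cdot4^{-k}2^{-\ell}\,\#\{S:|S|>k/2+u\}\le4\delta e^{-2u^2/k}.$$

It remains to construct $\theta$. For $z\in\{-1,1\}^k$, let $|z|$ count the coordinates equal to $-1$. With $\mathrm{Ch}_t$ the Chebyshev polynomial of degree $t$, put
$$P(z)=\frac{\mathrm{Ch}_t\big((k-|z|)/(k-1)\big)}{\mathrm{Ch}_t\big(k/(k-1)\big)},\qquad W(z)=z_1\cdots z_k\,P(z).$$
The denominator is at least $1+t^2/(k-1)\ge1/\zeta$. So $W(1,\dots,1)=1$, and $|W|\le\zeta$ elsewhere. Since $P$ has degree at most $t$,
$$W(z)=\sum_{|S|\ge k-t}W_S\prod_{i\in S}z_i,\qquad|W_S|\le1.$$
Define
$$w=\mathbf 1_{\{x_0=0\}}W(Z)=\sum_{|S|\ge k-t}W_SU_S,\qquad\theta=\frac{h+h_1}2\,(2w-1).$$
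On $E$ we have $\theta=(h+h_1)/2$. Outside $E$ we have $|w|\le\zeta$, so $-h_1\le\theta\le-h$. Property (a) follows because the $U_S$ have disjoint spectra. ∎

**Proof of Theorem 4.** Constants here depend on $h,h_1,K,\gamma$.

*Part 1.* Let $m'=2^{\lfloor\log_2m\rfloor}$. Every rule depending on the first $\log_2m'$ digits has at most $m$ Walsh terms. Lemma 1, with $m'$ cells, gives excess risk at least $h/4>K\varepsilon$. The argument also covers $h=1$.

*Part 2.* Use Lemma 3 with $|G|=m'$ and $\delta=\lceil3K\varepsilon m'/h\rceil/m'$. Then $3K\varepsilon/h\le\delta\le5K\varepsilon/h$. The rule $\operatorname{sign}\theta$ has at most $m$ terms. We may take $\tau^2\le C\varepsilon\log m/m$, so that $n\tau^2\le Cm^{-\gamma}\log m$.

*Part 3.* Put $u=\sqrt{(k/2)\log(24K/h)}$. Both $t$ and $u$ are $O(\sqrt k)$, so we can fix $k$ with
$$\frac{k-t}{k+2u}\ge1-\frac\gamma8.$$
If $c$ is small enough, there is $\ell\ge0$ with $3K\varepsilon/h\le\delta=2^{-\ell-k}\le6K\varepsilon/h$. Since $m\delta\ge1$, there is a largest integer $b\ge0$ with $2^{b(k+2u)}\le m\delta$. Apply Lemma 4.

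By (b), $\operatorname{sign}\theta$ is within squared distance $4\delta h/(24K)\le\varepsilon$ of a combination of $m$ characters. The maximality of $b$ gives $2^{b(k-t)}\ge2^{-k}(m\delta)^{1-\gamma/8}$. By (a), we may take
$$\tau\le2\cdot4^k\,\delta\,(m\delta)^{-1+\gamma/8}\le Cm^{-1+\gamma/8}.$$
Thus $n\tau^2\le Cm^{-3\gamma/4}$. Also $|G|=\delta^{-1}2^{2bk}\le\delta^{-1}(m\delta)^2\le m^2$.

*Conclusion of parts 2 and 3.* In both cases $D_0\le2\log_2m$, while $D=\log_2M\ge5\log_2m$. For $c$ small enough,
$$r\ge D/6,\qquad\frac{1-h_1^2}{n\tau^2}\ge m^{\gamma/2},\qquad\delta\le\frac1{20}.$$
All the laws $\pi_T$ belong to the stated model. Lemma 2 applies to algorithms making up to $\frac14m^{\gamma D/24}\ge M^{c\log m}$ queries. It gives excess risk at least $h\delta/2>K\varepsilon$. ∎

**Proof of Theorem 5.** We may assume that $n$ is large.

*Part 1.* After the $m$ largest coefficients of $f\in\mathcal F_p$ are removed, the squares of the others sum to at most $L^2m^{-\beta}$. With $M=\lceil m^{1/s}\rceil$ we therefore have $\mathcal F_p\subset\mathcal F(m,\varepsilon)$ for $\varepsilon=2L^2m^{-\beta}\ge1/m$.

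Put $n'=n/\log^2n$. Apply Theorem 2, or the noiseless case of Theorem 3, with $m\asymp n'$. In the two noisy cases of Theorem 3, take $m^{1+\beta}\asymp n'$ and $m^2\asymp n'$ respectively. Since $\beta/(1+\beta)=1-p/2$, the stated exponents follow.

All the lower bounds below use rules $2\,\mathbf 1_E-1$ that depend on the first $D$ digits and satisfy $\lambda(E)\le2^{-c'D}$, for some $c'>0$ depending on $p$. Their nonconstant coefficients have total energy at most $4\lambda(E)$ and vanish beyond index $2^D$. So the second condition defining $\mathcal F_p$ holds when $s\le c'$ and $L\ge2$. It remains in each case to bound the $\ell^p$ norm of the coefficients of $\mathbf 1_E$.

*Part 2.* Let $m$ be a power of two, and divide the cube into $m$ cells according to the first $\log_2m$ digits. If $E$ is a union of at most $m^{1-\beta}$ cells, Hölder's inequality gives
$$\|\widehat{\mathbf 1_E}\|_p\le m^{\beta/2}\lambda(E)^{1/2}\le1.\tag{9}$$
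Lemma 1, with $2n\le m<4n$ and $k=\lfloor m^{1-\beta}\rfloor$, gives the bound $cn^{-\beta}$.

For $p=1$, let $E$ range over the subspaces of dimension $\ell$ in $\mathbb F_2^{2\ell}$. There are at least $2^{\ell^2}$ of them, and $\|\widehat{\mathbf 1_E}\|_1=1$. The pairwise distances of the corresponding rules lie between $2^{-\ell}$ and $2^{1-\ell}$. Under homogeneous noise, the Kullback–Leibler divergence between two sample laws is at most
$$n\,2^{1-\ell}\,h\log\frac{1+h}{1-h}.$$
Take the least $\ell$ for which this is at most $\ell^2(\log2)/4$. Fano's inequality gives excess risk at least $c2^{-\ell}$, and $2^{-\ell}\asymp\log^2n/n$.

*Part 3, homogeneous noise.* Fix a small $\gamma>0$, and let $m$ be the least power of two with $n\le m^{1+\beta-\gamma}$. Use Lemma 3 with $|G|=m$ and $|E|=\lfloor m^{1-\beta}\rfloor$. Then (9) holds, and $n\tau^2\le Cm^{-\gamma}\log m$. Lemma 2 with $D=5D_0$ allows $n^{c\log n}$ queries, and gives excess risk at least $cn^{-\beta/(1+\beta-\gamma)}$. Let $\gamma$ tend to zero.

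*Part 3, varying noise.* Let $p>1$. Fix $b$ so large that $y=2^{b(2-p)}$ satisfies $2^p<1+y<2^{p-1}y$. Put
$$\ell_0=\frac{\log_2\big(2^{-p}(1+y)\big)}{p-1},\qquad\mu=\ell_0+b,\qquad\mu'=\ell_0+1.$$
Use Lemma 4 with a fixed $h_1\in(h,1)$, with $\ell=\lceil\ell_0k\rceil$ and with $k\to\infty$. By (c), $\|\widehat{\mathbf 1_E}\|_p\le1$. We have $\delta=2^{-\mu'k+O(1)}$, and by (a) we may take $\tau=2^{-\mu k+o(k)}$. Moreover
$$(2-p)\mu-\mu'=\log_2\frac{2^{p-1}y}{1+y}>0.$$
Take $k=\lceil(1/2+\gamma)\log_2n/\mu\rceil$ and $D=5D_0\asymp k$. Then $n\tau^2=n^{-2\gamma+o(1)}$. Lemma 2 allows $n^{c\log n}$ queries, and gives excess risk at least $n^{-(1/2+\gamma)\mu'/\mu-o(1)}$. Letting $\gamma$ tend to zero proves the claim with $\nu_p=\mu'/(2\mu)<1-p/2$.

*Part 4.* Let $m=2^{dJ}$. Haar coefficients of level at least $J$ have modulus at most $m^{-1/2}$, so their squares sum to at most $L^pm^{-(1-p/2)}$. The upper bound follows from Theorem 2, applied to the first $m$ Walsh functions with $m\asymp n/\log^2n$.

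For the lower bound, take $m=2^{dJ}\asymp n$ with $m\ge2n$. Fix a dyadic cube $Q$ made of $k$ cubes of level $J$, where $k\le m^{p/2}$ and $k\asymp m^{p/2}$. Let $E$ be any union of these cubes. The Haar coefficients of $\mathbf 1_E$ belonging to functions supported in $Q$ have $\ell^p$ norm at most $k^{1/p-1/2}(k/m)^{1/2}\le1$. At each coarser level $j$ there are at most $2^d$ nonzero coefficients, each bounded by $2^{-dj/2}$. The total $\ell^p$ norm is thus bounded in terms of $d$. Lemma 1 gives excess risk at least $hk/(4m)\ge cn^{-(1-p/2)}$. ∎

## References

Balakrishnan, S., Du, S., Li, J. and Singh, A. (2017). Computationally efficient robust sparse estimation in high dimensions. *COLT*.

Bruck, J. and Smolensky, R. (1992). Polynomial threshold functions, AC⁰ functions, and spectral norms. *SIAM J. Comput.* 21.

Chen, S., Koehler, F., Moitra, A. and Yau, M. (2020). Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787.

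Diakonikolas, I., Diakonikolas, J., Kane, D., Wang, P. and Zarifis, N. (2023). Information-computation tradeoffs for learning margin halfspaces with random classification noise. arXiv:2306.16352.

Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Donoho, D. and Johnstone, I. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.

Haviv, I. and Regev, O. (2016). The list-decoding size of Fourier-sparse Boolean functions. *ACM Trans. Comput. Theory* 8.

Kalai, A., Klivans, A., Mansour, Y. and Servedio, R. (2008). Agnostically learning halfspaces. *SIAM J. Comput.* 37.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* 45.

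Lecué, G. (2006). Classification with minimax fast rates for classes of Bayes rules with sparse representation. arXiv:math/0607439.

Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica* 10.

Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Ann. Statist.* 34.

Nasser, R. and Tiegel, S. (2022). Optimal SQ lower bounds for learning halfspaces with Massart noise. arXiv:2201.09818.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61.

Sherstov, A. (2011). The pattern matrix method. *SIAM J. Comput.* 40.

Shi, Y. and Zhu, Y. (2009). Quantum communication complexity of block-composed functions. *Quantum Inf. Comput.* 9.

Tarigan, B. and van de Geer, S. (2006). Classifiers of support vector machine type with ℓ₁ complexity regularization. *Bernoulli* 12.
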